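\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Law}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On Optimal Coupling Rates for Stationary Quasi-Renewal Sequences under a Variance Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quasi-renewal model of Kalimulina and Zverkina, with inter-renewal times $\xi_i=\min\{\zeta_i,\theta_i\}$. The $\zeta_i$ are i.i.d.\ with finite variance and an absolutely continuous component below $\E\xi_1$, and $\theta$ is an independent stationary sequence. No mixing is assumed. If $\Var(\xi_1+\dots+\xi_n)=O(n^{2H})$ with $1/2\le H<1$, we prove that the process can be coupled with its equilibrium version so that the coalescence time has tail $O(t^{-(1-H)/2})$. If the variance bound holds uniformly for sums of $g(\xi_i)$ with $|g(x)|\le x$, the recurrence times converge in total variation at rate $O(t^{-(1-H)})$. Both exponents are optimal for every $H$, even under two-sided hazard bounds and renewal-measure domination. In particular, for every $k$ there is an ergodic example with $k$-wise independent standard exponential inter-renewal times in which the best coupling has tail of exact order $t^{-1/4}$.
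\end{abstract}

\section{Introduction}

Coupling is the usual way to estimate how fast a renewal process approaches equilibrium, and it is natural to ask how much of it survives dependence. Kalimulina and Zverkina \cite{KZ} consider inter-renewal times $\xi_i=\min\{\zeta_i,\theta_i\}$, where the $\zeta_i$ are i.i.d.\ and the $\theta_i$ may depend on one another. Under two-sided intensity bounds and a renewal-measure domination condition (RD), they prove a Lorden-type inequality. They deduce a total-variation bound $C/t$, provided that a suitable trial coupling is available \cite[Theorem~14 and Corollary~15]{KZ}. This leaves open which rate holds without that proviso.

We answer this question for stationary $\theta$, measuring dependence only by the variance of partial sums. Let $S_n=\xi_1+\dots+\xi_n$, and suppose that $\zeta_1$ has finite variance and an absolutely continuous component below $\E\xi_1$. Theorem~\ref{thm:upper} shows that a sufficiently regular bound $\rho(n)$ on the standard deviation of $S_n/n$ gives the rate $\rho(\sqrt t)$ for the whole future of the process after time $t$. If the same bound holds for averages of $g(\xi_i)$ with $|g(x)|\le x$, the age and the forward recurrence time converge at the squared rate $\rho(\sqrt t)^2$. For pairwise independent inter-renewal times these rates are $t^{-1/4}$ and $t^{-1/2}$.

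Our main results are the matching lower bounds for $\rho(n)=Cn^{H-1}$, $1/2\le H<1$. All the examples are ergodic and satisfy the standing assumptions of \cite{KZ} together with (RD). Theorem~\ref{thm:lower} determines the exact order of the coupling rate for a class of models with zero-entropy modulation. In one of them (Corollary~\ref{cor:kwise}) any $k$ inter-renewal times are distributed as in a Poisson process, yet every coalescence time $\tau$ has $\E\tau^{1/4}=\infty$. The trial coupling required in \cite{KZ} therefore need not exist. Theorem~\ref{thm:marginal} shows that the squared rate is attained along a sequence of times, so the bound $C/t$ can fail even for the forward recurrence time alone. The square root appears because, by time $t$, the independent noise blurs the position in the modulating sequence by only about $\sqrt t$ indices.

Section~\ref{sec:classical} collects classical tools and discusses earlier work. Section~\ref{sec:framework} introduces the assumptions and a Markov description of the process. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Appendix~\ref{app:table} tabulates the rates.

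\section{Classical Results on Equilibrium and Coupling for Stationary Inter-renewal Times}\label{sec:classical}

In this section $(\xi_i,\theta_i)_{i\in\mathbb Z}$ is any strictly stationary sequence of pairs of positive random variables with $\mu:=\E\xi_1<\infty$. We write $\sigma$ for the shift, $(\sigma\theta)_i=\theta_{i+1}$, and $\|\cdot\|_{\TV}$ for the supremum over measurable sets. The letters $c,C$ denote positive constants which may depend on the model and may change from line to line.

\subsection{The equilibrium law}

Put $S_0=0$ and $S_n=\xi_1+\dots+\xi_n$. By the ergodic theorem $S_n\to\infty$ almost surely. For $t\ge0$ let
\[
N_t=\sup\{n:S_n\le t\},\qquad B_t=t-S_{N_t},\qquad W_t=S_{N_t+1}-t,
\]
and
\[
Z_t=(B_t,W_t,\xi_{N_t+2},\xi_{N_t+3},\dots),\qquad Y_t=(B_t,W_t,\sigma^{N_t}\theta).
\]
The variable $Z_t$ carries the same information as the future $(B_s)_{s\ge t}$ of the age process. For $V\in\{Z,Y,(B,W)\}$ the equilibrium law is
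\[
\pi_V(f)=\frac1\mu\,\E\int_0^{\xi_1}f(V_s)\,ds .
\]

\begin{definition}[Distances to equilibrium]
We set
\[
d(t)=\|\Law(Z_t)-\pi_Z\|_{\TV},\qquad d_0(t)=\|\Law(B_t,W_t)-\pi_{(B,W)}\|_{\TV}.
\]
\end{definition}

\begin{lemma}[Palm inversion, cf.\ \cite{Thorisson}]\label{lem:palm}
Let $f$ be bounded and measurable, $t\ge0$, $n\ge1$ and $L=n\mu$. Then
\begin{equation}\label{eq:palm0}
\pi_V(f)=\frac1L\,\E\int_0^{S_n}f(V_{t+s})\,ds .
\end{equation}
Consequently, with an oriented integral on the right,
\begin{equation}\label{eq:palm}
\int_0^L\bigl(\pi_V(f)-\E f(V_{t+s})\bigr)\,ds=\E\int_L^{S_n}f(V_{t+s})\,ds .
\end{equation}
\end{lemma}

\begin{proof}
For $t=0$, each of the $n$ renewal intervals contributes $\mu\pi_V(f)$ to the expectation in \eqref{eq:palm0}. Passing to a general $t$ adds $\int_0^t(f(V_{S_n+s})-f(V_s))\,ds$ to the integral. This has mean zero by stationarity.
\end{proof}

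There is a deterministic map taking $Z_s$ to $Z_{s+t}$ for every $s$, and by \eqref{eq:palm0} it preserves $\pi_Z$. Hence $d$ is nonincreasing.

\subsection{Coupling and a smoothing lemma}

Let $\widetilde B$ be the stationary age process whose law corresponds to $\pi_Z$. A coalescence time of a coupling of $B$ and $\widetilde B$ is a random time $\tau\le\infty$ such that $B_s=\widetilde B_s$ for all $s\ge\tau$.

\begin{proposition}[Coupling inequality and maximal coupling \cite{Goldstein,Thorisson}]\label{prop:maximal}
Every coalescence time satisfies $\Pp\{\tau>t\}\ge d(t)$ for all $t\ge0$. There is a coupling with $\Pp\{\tau>n\}=d(n)$ for all integers $n\ge0$.
\end{proposition}

The second statement is Goldstein's theorem applied to the sequence $(Z_n)_{n\ge0}$. Thus $d$ is the best coalescence-time tail that any coupling can achieve.

\begin{lemma}[Mineka's smoothing estimate, cf.\ \cite{Mineka,Lindvall}]\label{lem:mineka}
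Let $\gamma\ge0$ be integrable on $\mathbb R$ with $\int\gamma>0$. Let $R$ be a finite sum of independent random variables, at least $K\ge1$ of which have a law dominating the measure $\gamma(x)\,dx$. Then
\[
\|\Law(R)-\Law(R+h)\|_{\TV}\le C_\gamma(1+|h|)K^{-1/2},\qquad h\in\mathbb R,
\]
where $C_\gamma$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Translation is continuous in $L^1$. So there is $s_0>0$ such that, for $0<s\le s_0$, the function $\gamma_s=\min\{\gamma,\gamma(\cdot+s)\}$ has integral $p_s\ge\frac12\int\gamma$. We have $\gamma\ge\frac12(\gamma_s+\gamma_s(\cdot-s))$. Each of the $K$ summands can therefore be generated, with probability $p_s$, as a variable with density $\gamma_s/p_s$ plus $s$ times an independent fair bit.

The number $M$ of bits used is $\mathrm{Bin}(K,p_s)$. Given everything except the values of the bits, $R$ is a constant plus $s\,\mathrm{Bin}(M,1/2)$. The distance between $\mathrm{Bin}(M,1/2)$ and its unit translate equals its largest atom, which is at most $(M+1)^{-1/2}$. Also $\E(M+1)^{-1}\le(Kp_s)^{-1}$. This proves the claim for $|h|\le s_0$, and the triangle inequality gives the general case.
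\end{proof}

\begin{remark}[Earlier work]
For i.i.d.\ spread-out inter-renewal times, the coupling rate is governed by moments, and it is exponential when an exponential moment exists \cite{Lindvall,Thorisson}. Renewal theorems for dependent increments have been proved under Markov, mixing or fading-memory hypotheses; see \cite{Kesten,Berbee,Lalley,Kombrink,DM}. For ergodic sequences, shift-coupling gives convergence of the time-averaged laws \cite{Thorisson}.

The process $Y$ is an environment seen from the particle, and the results closest in mechanism come from that subject. Leskel\"a and Stenlund \cite{LS} prove a local limit theorem for a transient walk in a frozen environment. Dolgopyat and Goldsheid \cite{DG} obtain mixing for self-averaging observables of walks on a strip. Czudek and Dolgopyat \cite{CD} deduce mixing from unique ergodicity and prove superpolynomial rates in Diophantine quasi-periodic environments. The use of regularity in time to remove a time average is classical in operator theory; see \cite{Dungey} for regularity of order $n^{-1/2}$. We are not aware of earlier sharp rates under a variance condition alone.
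\end{remark}

\section{Coupling framework via the environment process}\label{sec:framework}

\subsection{Assumptions on the inter-renewal times}

From now on we assume the following.
\begin{enumerate}
\item[(A1)] $\xi_i=\min\{\zeta_i,\theta_i\}$ for $i\in\mathbb Z$, where the $\zeta_i$ are positive and i.i.d., and $\theta$ is a positive strictly stationary sequence independent of $\zeta$.
\item[(A2)] $\E\zeta_1^2<\infty$. We write $\beta=\E\zeta_1$.
\item[(A3)] The law of $\zeta_1$ has a nonzero absolutely continuous part on $(0,\mu)$.
\end{enumerate}

\begin{definition}[Admissible rate]
A function $\rho:[1,\infty)\to(0,\infty)$ is \emph{admissible} if $\rho(r)$ is nonincreasing and $\sqrt r\,\rho(r)$ is nondecreasing.
\end{definition}

An admissible rate satisfies $\rho(r)^2\ge c/r$ and $\rho(r)\le\sqrt a\,\rho(ar)$ for $a\ge1$. We use both facts without comment. The main example is $\rho(r)=Cr^{H-1}$ with $1/2\le H<1$. For an admissible $\rho$ we consider two conditions, each required for all $n\ge1$:
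\begin{align}
\Var S_n&\le n^2\rho(n)^2,\tag{V}\label{V}\\
\Var\sum_{i=1}^ng(\xi_i)&\le n^2\rho(n)^2\quad\text{for all Borel $g$ with }|g(x)|\le x.\tag{V+}\label{Vp}
\end{align}
Clearly \eqref{Vp} implies \eqref{V}. With $\rho(r)=Cr^{-1/2}$, Condition~\eqref{V} holds if the $\xi_i$ are uncorrelated, and \eqref{Vp} holds if they are pairwise independent.

\begin{remark}[Relation to the assumptions of \cite{KZ}]
Assumptions 1--5 of \cite{KZ} consist of the representation in (A1), without stationarity and for laws with no singular continuous part, and of the following conditions. The intensity (hazard) measure of each $\xi_i$ is at most a fixed measure $Q$. The intensity measure $\varphi$ of $\zeta_1$ has infinite mass and a positive density beyond some $T\ge0$. Finally, $\zeta_1$ has a finite moment of some order at least $2$. Condition (RD) requires
\[
\sum_{n\ge0}\Pp\{S_n\in A\}\le U_G(A)\qquad\text{for all Borel }A,
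\]
where $U_G$ is the renewal measure of the law $G$ with intensity $Q$. A process of that class satisfies (A1)--(A3) whenever $\theta$ is stationary and $T<\mu$. Our upper bounds use neither $Q$ nor (RD).
\end{remark}

\subsection{Transition mechanism}

The process $Y$ is Markov. Its states are triples $y=(b,w,\vartheta)$, where $b\ge0$, $w>0$ and $\vartheta$ is a positive sequence with $\limsup_{i\to\infty}\vartheta_i>0$. The last requirement holds almost surely and excludes explosion. Started from $y$, the process equals $(b+s,w-s,\vartheta)$ at times $s<w$. At time $w$ it jumps to $(0,\min\{\zeta,\vartheta_2\},\sigma\vartheta)$, with a fresh copy $\zeta$ of $\zeta_1$.

Let $(P_t)$ be its semigroup, and put
\[
\pi=\pi_Y,\qquad \nu=\Law(Y_0)-\pi,\qquad A_L=\frac1L\int_0^LP_s\,ds .
\]
By \eqref{eq:palm0} with $n=1$ and the Markov property, $\pi$ is invariant. Thus each $P_t$ contracts the norm $\|\cdot\|_\pi$ of $L^2(\pi)$.

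The law $\Pp_\pi$ of the process started from $\pi$ is obtained by weighting $\Pp$ with $\xi_1/\mu$ and moving the origin to a uniform point of $[0,\xi_1)$. Since $\xi_1\le\zeta_1$, and $\zeta_1$ is independent of $(\theta,\xi_2,\xi_3,\dots)$, we have
\begin{equation}\label{eq:bias}
\E_\pi W_0<\infty,\qquad \E_\pi X\le\frac\beta\mu\,\E X
\end{equation}
for every nonnegative function $X$ of $(\theta,\xi_2,\xi_3,\dots)$.

Consider the kernel which replaces $\vartheta$ by the random sequence $(\min\{\zeta_i,\vartheta_i\})_{i\ge2}$. It takes $\Law(Y_t)$ to $\Law(Z_t)$ and $\pi$ to $\pi_Z$. Hence
\begin{equation}\label{eq:transfer}
d(t)\le\|\nu P_t\|_{\TV}.
\end{equation}

\subsection{Regularity in time}

\begin{lemma}[Smoothing outside a small set]\label{lem:good}
Assume \textnormal{(A1)--(A3)} and \eqref{V}. For all large $t$ there is a set of states $\Gamma_t$ such that
\begin{align}
\|P_t(y,\cdot)-P_{t+h}(y,\cdot)\|_{\TV}&\le C_1(1+h)t^{-1/2},\qquad y\in\Gamma_t,\ h\ge0,\label{eq:smooth}\\
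\Pp\{Y_t\notin\Gamma_t\}+\pi(\Gamma_t^c)&\le C\rho(t)^2.\label{eq:bad}
\end{align}
\end{lemma}

\begin{proof}
By (A3) there is $a<\mu$ such that the absolutely continuous part of $\Law(\zeta_1)$, restricted to $(0,a)$, has a nonzero density $\gamma$. Put $p=(\mu-a)/(2\beta)$ and $l=\lfloor t/(8\beta)\rfloor$. Define
\[
\Gamma_t=\bigl\{(b,w,\vartheta):\ w\le t/2,\ \ \#\{2\le i\le 2l+1:\vartheta_i>a\}\ge pl\bigr\}.
\]

Start from $y\in\Gamma_t$ and consider the renewal epoch $R=w+\sum_{i=2}^{2l+1}\min\{\zeta_i,\vartheta_i\}$. Since $2l\beta\le t/4$, Chebyshev's inequality gives $\Pp\{R>t\}\le C/t$. The process $(Y_{R+s})_{s\ge0}$ is independent of $R$. So for each measurable set $A$ there is a function $\psi_A:\mathbb R\to[0,1]$ with
\[
|P_u(y,A)-\E\psi_A(u-R)|\le C/t\qquad\text{for all }u\ge t.
\]
At least $pl$ summands of $R$ have a law dominating $\gamma(x)\,dx$. Lemma~\ref{lem:mineka} now gives \eqref{eq:smooth}.

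Call a block of $l$ consecutive indices \emph{poor} if fewer than $pl$ of them satisfy $\theta_i>a$. Given $\theta$, the sum of the $\xi_i$ over a poor block has mean at most
\[
al+\beta pl=l\mu-l(\mu-a)/2.
\]
Conditional expectation does not increase variance. By \eqref{V} and Chebyshev's inequality, a fixed block is therefore poor with probability at most $C\rho(t)^2$. Together with \eqref{eq:bias}, this gives $\pi(\Gamma_t^c)\le C/t+C\rho(t)^2$.

Finally, let $n=\lceil2t/\mu\rceil$. By \eqref{V}, $\Pp\{N_t\ge n\}=\Pp\{S_n\le t\}\le C\rho(t)^2$. Suppose that $N_t<n$ and $Y_t\notin\Gamma_t$. Then either $\zeta_i>t/2$ for some $1\le i\le n$, or one of the blocks $\{jl+1,\dots,(j+1)l\}$ with $0\le j\le n/l+2$ is poor. The first event has probability at most $C/t$ by (A2). The number of blocks is bounded in $t$. This proves \eqref{eq:bad}.
\end{proof}

\begin{corollary}[A contraction at scale $\sqrt t$]\label{cor:contract}
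Under the same assumptions there are $\varepsilon>0$ and $t_0\ge1$ with the following property. For $t\ge t_0$ put $L(t)=\mu\lceil\varepsilon\sqrt t\,\rceil$ and $D_t=P_t(I-A_{L(t)})$. Then, for bounded measurable $f$,
\[
\|\one_{\Gamma_t}D_tf\|_\infty\le\tfrac14\|f\|_\infty,\qquad
\|\one_{\Gamma_t}D_tf\|_\pi\le\tfrac14\|f\|_\pi,\qquad
\|D_tf\|_\infty\le2\|f\|_\infty .
\]
\end{corollary}

\begin{proof}
For $y\in\Gamma_t$, the variation measure $|D_t|(y,\cdot)$ has mass at most $2C_1(1+L(t))t^{-1/2}$. Choose $\varepsilon$ and then $t_0$ so that this is at most $1/32$. The first bound follows. Since $|D_t|\le P_t+P_tA_{L(t)}$, the third bound holds, and the Cauchy--Schwarz inequality gives
\[
(D_tf)^2\le\tfrac1{32}\bigl(P_t+P_tA_{L(t)}\bigr)(f^2)\qquad\text{on }\Gamma_t .
\]
Integration against the invariant measure $\pi$ proves the second bound.
\end{proof}

\section{Convergence rates and coupling consequences}\label{sec:upper}

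\subsection{Estimates for time averages}

\begin{lemma}[Averaging the initial law]\label{lem:avg1}
Assume \textnormal{(A1)}, \textnormal{(A2)} and \eqref{V}. If $|f|\le1$ and $L=n\mu$, then
\[
|\nu A_Lf|\le C\rho(n)\bigl(\|f\|_\pi+\rho(n)\bigr).
\]
\end{lemma}

\begin{proof}
Let $I_i=\int_{S_{i-1}}^{S_i}|f(Y_s)|\,ds$. Cover the interval between $L$ and $S_n$ by renewal intervals. Then \eqref{eq:palm} gives
\[
L|\nu A_Lf|\le\sum_{i=1}^n\E[I_i;\,S_i>L]+\sum_{i=n+1}^{2n}\E[I_i;\,S_{i-1}<L]+L\,\Pp\{S_{2n}<L\}.
\]
The last term is at most $CL\rho(n)^2$.

Put $S_j^-=\xi_0+\xi_{-1}+\dots+\xi_{1-j}$, with $S_0^-=0$. Shifting the index $i$ to $1$ shows that the two sums add up to $\E[I_1(\kappa_1+\kappa_2)]$, where
\[
\kappa_1=\#\{0\le j<n:S_j^-+\xi_1>L\},\qquad \kappa_2=\#\{n\le j<2n:S_j^-<L\}.
\]
Let $\kappa=\max\{\kappa_1,\kappa_2\}\le n$. Since $I_1^2\le\xi_1\int_0^{\xi_1}f(Y_s)^2\,ds$, we have
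\[
\E[I_1\kappa]\le\sqrt\mu\,\|f\|_\pi\,\bigl(\E[\xi_1\kappa^2]\bigr)^{1/2}.
\]
It remains to prove that $\E[\xi_1\kappa^2]\le Cn^2\rho(n)^2$.

If $\kappa>k$ with $1\le k<n$, then $S^-_{n-k}+\xi_1>n\mu$ or $S^-_{n+k}<n\mu$. In either case one of
\[
\xi_1,\qquad |S_n^--n\mu|,\qquad |S_n^--S_{n-k}^--k\mu|,\qquad |S_{n+k}^--S_n^--k\mu|
\]
exceeds $k\mu/3$. The last three variables are independent of $\zeta_1\ge\xi_1$. By (A2) and \eqref{V},
\[
\E[\xi_1;\,\kappa>k]\le C\bigl(k^{-1}+\Pp\{|S_n-n\mu|>k\mu/3\}+\rho(k)^2\bigr).
\]
Multiply by $2k+1$ and sum, using $k\rho(k)^2\le n\rho(n)^2$. This gives
\[
\E[\xi_1\kappa^2]\le\mu+C\bigl(n+\Var S_n+n^2\rho(n)^2\bigr)\le Cn^2\rho(n)^2.\qedhere
\]
\end{proof}

\begin{lemma}[Averaging an observable]\label{lem:avg2}
Assume \textnormal{(A1)}, \textnormal{(A2)} and \eqref{Vp}. Let $f$ depend only on $(b,w)$, with $|f|\le1$ and $\pi(f)=0$. Then $\|A_Lf\|_\pi\le C\rho(n)$ for $L=n\mu$.
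\end{lemma}

\begin{proof}
The function $g(x)=\int_0^xf(s,x-s)\,ds$ satisfies $|g(x)|\le x$ and $\E g(\xi_1)=\mu\pi(f)=0$. Under $\Pp_\pi$, compare $[0,L]$ first with $[W_0,W_0+L]$ and then with the $n$ renewal intervals following $W_0$. We obtain
\[
\Bigl|\int_0^Lf(Y_s)\,ds\Bigr|\le2\min\{W_0,L\}+\Bigl|\sum_{i=2}^{n+1}\xi_i-L\Bigr|+\Bigl|\sum_{i=2}^{n+1}g(\xi_i)\Bigr|.
\]
By \eqref{eq:bias} and \eqref{Vp}, the second moment of the right-hand side is at most $CL\,\E_\pi W_0+Cn^2\rho(n)^2\le Cn^2\rho(n)^2$. Conditioning on $Y_0$ and applying Jensen's inequality proves the claim.
\end{proof}

\subsection{The upper bounds}

\begin{theorem}[Convergence rates without mixing]\label{thm:upper}
Assume \textnormal{(A1)--(A3)}, and let $\rho$ be admissible.
\begin{enumerate}
\item Under \eqref{V}, $\ d(t)\le C\rho(\sqrt t)$ for all $t\ge1$.
\item Under \eqref{Vp}, $\ d_0(t)\le C\rho(\sqrt t)^2$ for all $t\ge1$.
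\end{enumerate}
\end{theorem}

\begin{proof}
The operators in Corollary~\ref{cor:contract} commute, so for $t\ge t_0$
\begin{equation}\label{eq:split}
P_{2t}=A_{L(t)}P_{2t}+P_tD_t=P_{2t}A_{L(t)}+D_tP_t .
\end{equation}
Fix $r\in[0,1]$. Let $\mathcal G_r$ be the set of measurable $f$ with $|f|\le1$ and $\|f\|_\pi\le r$, and put
\[
\Lambda(t)=\sup_{f\in\mathcal G_r}|\nu P_tf|,\qquad \omega(t)=\rho(\sqrt t)\bigl(r+\rho(\sqrt t)\bigr).
\]
If $f\in\mathcal G_r$, then $P_{2t}f$ and $4\one_{\Gamma_t}D_tf$ also belong to $\mathcal G_r$. By \eqref{eq:split},
\[
\nu P_{2t}f=\nu A_{L(t)}(P_{2t}f)+\nu P_t(\one_{\Gamma_t}D_tf)+\nu P_t(\one_{\Gamma_t^c}D_tf).
\]
In absolute value, the first term is at most $C\omega(t)$ by Lemma~\ref{lem:avg1}, and the second is at most $\Lambda(t)/4$. The third is at most $C\rho(t)^2\le C\omega(t)$ by \eqref{eq:bad}. Since $\omega(t)\le\sqrt2\,\omega(2t)$,
\[
\frac{\Lambda(2t)}{\omega(2t)}\le C+\frac12\,\frac{\Lambda(t)}{\omega(t)},\qquad t\ge t_0 .
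\]
On $[1,2t_0]$ the ratio $\Lambda/\omega$ is bounded uniformly in $r$. By iteration it is so bounded on $[1,\infty)$. In other words,
\begin{equation}\label{eq:key}
|\nu P_tf|\le C\rho(\sqrt t)\bigl(\|f\|_\pi+\rho(\sqrt t)\bigr),\qquad |f|\le1,\ t\ge1 .
\end{equation}
Together with \eqref{eq:transfer}, this proves (1).

For (2), let $A$ be a Borel set of pairs $(b,w)$, let $f=\one_A-\pi_{(B,W)}(A)$, and put $u(t)=\|P_tf\|_\pi$. Use the second identity in \eqref{eq:split}, Corollary~\ref{cor:contract}, Lemma~\ref{lem:avg2} and \eqref{eq:bad}. They give
\[
u(2t)\le\|A_{L(t)}f\|_\pi+\tfrac14u(t)+2\pi(\Gamma_t^c)^{1/2}\le\tfrac14u(t)+C\rho(\sqrt t).
\]
The same iteration shows that $u(t)\le C\rho(\sqrt t)$, uniformly in $A$. Applying \eqref{eq:key} to the function $P_tf$, we get $|\nu P_{2t}f|\le C\rho(\sqrt t)^2$ for $t\ge1$. This proves (2).
\end{proof}

\begin{remark}[Scope of the smoothness assumption]
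Assumption (A3) cannot be dropped. If $\theta_i\equiv1$ and $\zeta_i-1$ is standard exponential, then the density of $\zeta_1$ is positive on $(\mu,\infty)$ and all the other hypotheses hold. However, $\xi_i\equiv1$ and $d_0\equiv1$.
\end{remark}

\subsection{Consequences for coupling}

\begin{corollary}[Moments of the coalescence time]\label{cor:coupling}
Assume \textnormal{(A1)--(A3)} and $\Var S_n=O(n^{2H})$ with $1/2\le H<1$. Then $B$ and $\widetilde B$ have a coupling with
\[
\Pp\{\tau>t\}\le Ct^{-(1-H)/2},\qquad t\ge1 .
\]
In particular, $\E\tau^p<\infty$ for $0<p<(1-H)/2$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:maximal} with Theorem~\ref{thm:upper} for $\rho(r)=Cr^{H-1}$.
\end{proof}

\section{Extremal examples and matching lower bounds}\label{sec:lower}

\subsection{A modulated model with exponential marginals}

For $j\in[-1,1]$ let $F_j$ be the law on $(0,\infty)$ with survival function and density
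\[
\overline F_j(x)=e^{-x}\Bigl(1+\frac j2(1-e^{-x})\Bigr),\qquad
F_j'(x)=e^{-x}\Bigl(1+\frac j2(1-2e^{-x})\Bigr).
\]
Both functions lie between $\frac12e^{-x}$ and $\frac32e^{-x}$. So the hazard rate lies in $[1/3,3]$ and the second moment is at most $3$. The mean is $1+j/4$.

Let $J=(J_i)_{i\in\mathbb Z}$ be a stationary sequence in $[-1,1]$ with $\E J_0=0$. In the \emph{model modulated by $J$}, the $\xi_i$ are conditionally independent given $J$, with laws $F_{J_i}$. For $k\in\mathbb Z$ define $\Sigma_k$ and $M_k$ by
\[
\Sigma_0=0,\qquad \Sigma_k-\Sigma_{k-1}=J_k,\qquad M_k=k+\Sigma_k/4 .
\]
Thus $M_k=\E[S_k\mid J]$ for $k\ge0$. We write $\|\cdot\|_p$ for the norm of $L^p(\Pp)$.

\begin{proposition}[Verification of the assumptions]\label{prop:model}
In the model modulated by $J$, each $\xi_i$ is standard exponential. Assumptions \textnormal{(A1)--(A3)} hold. Assumptions 1--5 and Condition \textnormal{(RD)} of \cite{KZ} hold with $\varphi(ds)=ds/4$, $Q(ds)=3\,ds$ and $T=0$. If $J$ is ergodic, so is $\xi$. If $\|\Sigma_n\|_2\le Cn^H$ with $1/2\le H<1$, then \eqref{Vp} holds with $\rho(r)=C'r^{H-1}$.
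\end{proposition}

\begin{proof}
The law $F_j$ is affine in $j$ and $\E J_i=0$, so $\xi_i$ has law $F_0$. Let the $\zeta_i$ be exponential with rate $1/4$. Independently of them, let the $\theta_i$ be conditionally independent given $J$, with survival functions $e^{x/4}\overline F_{J_i}(x)$. This is possible because the hazard rate of $F_j$ is at least $1/3$. Then $\min\{\zeta_i,\theta_i\}$ realises the model, and each $\theta_i$ is exponential with rate $3/4$. This gives (A1)--(A3) and Assumptions 1--5.

Given $J$, the counting process has stochastic intensity at most $3$. Hence
\[
\sum_{n\ge0}\Pp\{S_n\in A\}\le\one_A(0)+3\,\mathrm{Leb}(A)=U_G(A),
\]
which is (RD). The sequence $\xi$ is a factor of the product of $J$ with an i.i.d.\ sequence, so it inherits ergodicity.

Finally, let $|g(x)|\le x$. Then $\E[g(\xi_i)\mid J]=\E g(\xi_1)+c_gJ_i$ with $|c_g|\le1/2$, and the conditional variance is at most $3$. Therefore $\Var\sum_{i=1}^ng(\xi_i)\le3n+\frac14\E\Sigma_n^2$.
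\end{proof}

\subsection{Zero-entropy modulation: the exact order of the coupling rate}

We say that $J$ has zero entropy if the shift has Kolmogorov--Sinai entropy zero under $\Law(J)$; see \cite{Walters}. In that case the future inter-renewal times reveal all of $J$. This is a form of Furstenberg's filtering principle \cite{F67}, and we include a short proof.

\begin{lemma}[Recovery of the modulating sequence]\label{lem:decode}
If $J$ has zero entropy, there is a Borel map $\Psi$ such that, almost surely, $\Psi(\xi_{n+1},\xi_{n+2},\dots)=\sigma^nJ$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Let $\chi_i=\one\{\xi_i>1\}$ and $J_i^{[m]}=\lfloor2^mJ_i\rfloor$, and let $\Ent$ denote Shannon entropy. Then
\[
\Ent(\chi_1,\dots,\chi_n)\le\Ent(J^{[m]}_1,\dots,J^{[m]}_n)+n\Ent(\chi_0\mid J_0^{[m]}).
\]
The first term on the right is $o(n)$. Divide by $n$, let $n\to\infty$, and then let $m\to\infty$. This gives
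\[
\Ent(\chi_0\mid\chi_1,\chi_2,\dots)\le\Ent(\chi_0\mid J_0)=\Ent(\chi_0\mid J,\chi_1,\chi_2,\dots).
\]
By strict concavity of the binary entropy, it follows that
\[
\Pp\{\chi_0=1\mid\chi_1,\chi_2,\dots\}=\Pp\{\chi_0=1\mid J,\chi_1,\chi_2,\dots\}=\overline F_{J_0}(1).
\]
The map $j\mapsto\overline F_j(1)$ is injective. So $J_0$, and by stationarity every $J_i$ with $i\ge0$, is almost surely a function of $(\xi_1,\xi_2,\dots)$. Zero entropy also gives $\Ent(J^{[m]}_{-1}\mid J^{[m]}_0,J^{[m]}_1,\dots)=0$ for every $m$. Hence the coordinates with $i<0$ are recovered one after another. This defines $\Psi$ for $n=0$, and stationarity gives the identity for all $n$.
\end{proof}

\begin{theorem}[Exact order under zero-entropy modulation]\label{thm:lower}
Let $1/2\le H<1$. Suppose that $J$ has zero entropy and that
\begin{equation}\label{eq:growth}
cn^H\le\|\Sigma_n\|_2\le\|\Sigma_n\|_4\le Cn^H,\qquad n\ge1 .
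\end{equation}
Then the model modulated by $J$ satisfies, for some $c',C'>0$,
\[
c'\,t^{-(1-H)/2}\le d(t)\le C'\,t^{-(1-H)/2},\qquad t\ge1 .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:model}. Since $d$ is nonincreasing, it suffices to prove the lower bound for large $t$. Fix such a $t$ and an integer $n\ge1$. The constants below depend on neither.

\emph{Step 1: a test function.} We use the future to estimate which index was current $t$ time units earlier, and read off the sign of the sum of the preceding $n$ values of $J$. For $u\ge0$ put
\[
k(u)=\max\{k\in\mathbb Z:\ M_{N_u}-M_k\ge t\}.
\]
The difference $\Sigma_{k(u)}-\Sigma_{k(u)-n}$ is a fixed Borel function of $\sigma^{N_u+1}J$. By Lemma~\ref{lem:decode} there is a Borel function $f$ with $|f|\le1$ such that, almost surely,
\[
f(Z_u)=\sgn\bigl(\Sigma_{k(u)}-\Sigma_{k(u)-n}\bigr)\qquad\text{for all }u\ge0 .
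\]
Here $\mu=1$. By \eqref{eq:palm} and the monotonicity of $d$,
\begin{equation}\label{eq:lb1}
2n\,d(t)\ge\E\int_n^{S_n}f(Z_{t+s})\,ds .
\end{equation}

\emph{Step 2: freezing the integrand.} Let $\Delta=S_n-n$, and put $\psi(r)=\E[f(Z_{S_n+t+r})\mid J]$ for $r\ge-t/2$. Let $R=\xi_{n+1}+\dots+\xi_{n+\lfloor t/5\rfloor}$. Then $\Pp\{R>t/2\mid J\}\le C/t$. Given $J$, the process $(Z_{S_n+R+u})_{u\ge0}$ is independent of $R$. Lemma~\ref{lem:mineka} with $\gamma(x)=\frac12e^{-x}\one\{x>0\}$ therefore gives, as in the proof of \eqref{eq:smooth},
\[
|\psi(r)-\psi(0)|\le C(1+|r|)t^{-1/2}.
\]

Given $J$, the process $(Z_{S_n+u})_{u\ge0}$ is independent of $\xi_1,\dots,\xi_n$. So on $\{\Delta\le t/2\}$ the conditional mean of the integral in \eqref{eq:lb1}, given $J,\xi_1,\dots,\xi_n$, equals $\int_{-\Delta}^0\psi(r)\,dr$. This differs from $\Delta\psi(0)$ by at most $C(|\Delta|+\Delta^2)t^{-1/2}$. On $\{\Delta>t/2\}$, both the integral and $\Delta\psi(0)$ are at most $\Delta\le2\Delta^2/t$ in absolute value. Since $\E[\Delta\mid J]=\Sigma_n/4$ and $\E\Delta^2\le Cn^{2H}$, we obtain
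\begin{equation}\label{eq:lb2}
2n\,d(t)\ge\tfrac14\,\E\bigl[\Sigma_nf(Z_{S_n+t})\bigr]-Cn^{2H}t^{-1/2}.
\end{equation}

\emph{Step 3: accuracy of the estimated index.} Put $N=N_{S_n+t}$ and $\kappa=k(S_n+t)-n$. The upper hazard bound gives $\E(N-n)\le3t$. The lower hazard bound shows that the overshoot $S_{N+1}-S_n-t$ is stochastically dominated by an exponential variable with rate $1/3$. Given $J$, the index $N+1$ is a stopping time for the martingale $S_k-S_n-(M_k-M_n)$, $k\ge n$, whose increments have variance at most $3$. Optional stopping gives
\[
\E\bigl(S_{N+1}-S_n-(M_{N+1}-M_n)\bigr)^2\le3(3t+1).
\]
Hence $\|M_N-M_n-t\|_2\le C\sqrt t$. The increments of $M$ lie in $[3/4,5/4]$, and $t\le M_N-M_{n+\kappa}\le t+5/4$ by the definition of $\kappa$. Therefore $\|\kappa\|_2\le C\sqrt t$.

\emph{Step 4: accuracy of the estimated sum.} For $l\ge0$ let
\[
\Sigma_l^*=\max_{|k|\le l}\bigl(|\Sigma_k|+|\Sigma_{n+k}-\Sigma_n|\bigr).
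\]
We use the standard dyadic argument; cf.\ \cite{Moricz}. An initial segment of $\{1,\dots,2^m\}$ is a disjoint union of at most one dyadic block of each length $2^i$, and there are $2^{m-i}$ blocks of that length. By \eqref{eq:growth} and stationarity,
\[
\Bigl\|\max_{0\le k\le2^m}|\Sigma_k|\Bigr\|_4\le C\sum_{i=0}^m2^{(m-i)/4}\,2^{iH}\le C2^{mH}.
\]
The same holds backwards and from the index $n$, so $\|\Sigma_l^*\|_2\le Cl^H$ for $l\ge1$. Step 3, the Cauchy--Schwarz inequality and $H<1$ give
\[
\E\Sigma^*_{|\kappa|}\le\|\Sigma^*_{\sqrt t}\|_2+\sum_{m\ge1}\|\Sigma^*_{2^m\sqrt t}\|_2\,\Pp\{|\kappa|>2^{m-1}\sqrt t\}^{1/2}\le Ct^{H/2}.
\]
Now $f(Z_{S_n+t})=\sgn(\Sigma_{n+\kappa}-\Sigma_\kappa)$, and $x\sgn y\ge|x|-2|x-y|$ for all real $x,y$. By H\"older's inequality, $\E|\Sigma_n|\ge\|\Sigma_n\|_2^3/\|\Sigma_n\|_4^2\ge cn^H$. Thus
\[
\E\bigl[\Sigma_nf(Z_{S_n+t})\bigr]\ge\E|\Sigma_n|-2\E\Sigma^*_{|\kappa|}\ge cn^H-Ct^{H/2}.
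\]

\emph{Step 5: choice of $n$.} Substitution in \eqref{eq:lb2} yields
\[
2n\,d(t)\ge c_2n^H-C_2t^{H/2}-C_2n^{2H}t^{-1/2}.
\]
Take $n=\lceil K\sqrt t\,\rceil$, where $c_2K^H\ge2C_2$. The second term is then at most half of the first. The third is $o(n^H)$ because $H<1$. Hence $d(t)\ge\frac18c_2n^{H-1}$ for large $t$, as required.
\end{proof}

\subsection{Benchmark models: polynomial phases and dyadic waves}

The first example uses polynomial phases, a standard source of limited independence; cf.\ \cite{Joffe,Janson}.

\begin{corollary}[$k$-wise independent exponential inter-renewal times]\label{cor:kwise}
For every $k\ge2$ there is a stationary ergodic sequence $(\xi_i)$, any $k$ terms of which are independent standard exponential variables, with the following properties. It satisfies \textnormal{(A1)--(A3)}, as well as Assumptions 1--5 and Condition \textnormal{(RD)} of \cite{KZ}, and
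\[
ct^{-1/4}\le d(t)\le Ct^{-1/4},\qquad t\ge1 .
\]
Every coalescence time of $B$ and $\widetilde B$ satisfies $\E\tau^{1/4}=\infty$.
\end{corollary}

\begin{proof}
We may assume $k\ge4$. Fix an irrational $\alpha$, let $x$ be uniform on $(\mathbb R/\mathbb Z)^k$, and put
\[
U_i=\binom ik\alpha+\sum_{r=0}^{k-1}\binom irx_{k-r}\pmod1,\qquad J_i=\cos(2\pi U_i).
\]
Then $U_i$ is the last coordinate of the $i$th iterate of $x$ under the map
\[
(x_1,\dots,x_k)\mapsto(x_1+\alpha,\ x_2+x_1,\ \dots,\ x_k+x_{k-1}).
\]
This map preserves Haar measure and is ergodic \cite{F61}. It is affine with all eigenvalues equal to $1$, so it has zero entropy \cite[Chapter~8]{Walters}.

For distinct $i_1,\dots,i_k$, the integer matrix with entries $\binom{i_a}{r}$, $1\le a\le k$, $0\le r<k$, is nonsingular, by reduction to a Vandermonde matrix. It defines a surjective endomorphism of the torus, which preserves Haar measure. Hence $U_{i_1},\dots,U_{i_k}$ are independent and uniform. The $J_i$, and therefore the $\xi_i$, are $k$-wise independent.

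In particular $\E\Sigma_n^2=n/2$ and $\E\Sigma_n^4\le3n^2$. Apply Theorem~\ref{thm:lower} with $H=1/2$, together with Propositions~\ref{prop:model} and~\ref{prop:maximal}.
\end{proof}

\begin{remark}[Consequence for trial couplings]
The hypotheses of \cite[Corollary~15]{KZ} produce a coalescence time with finite mean. Since $d(t)\to0$ here, any stationary process that coalesces with $B$ has the law of $\widetilde B$. So those hypotheses cannot be met for the age process of Corollary~\ref{cor:kwise}, although the Lorden-type bound of \cite{KZ} holds for moments of all orders. For fully independent variables with the same $k$-dimensional laws, $d(t)=e^{-t}$.
\end{remark}

\begin{corollary}[Optimality for every variance exponent]\label{cor:allH}
For each $H\in[1/2,1)$ there is an ergodic modulated model which satisfies \eqref{Vp} with $\rho(r)=Cr^{H-1}$ and has $d(t)\ge ct^{-(1-H)/2}$ for all $t\ge1$.
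\end{corollary}

\begin{proof}
Let $x$ be Haar distributed on the $2$-adic integers, and let $\epsilon_r(x)=(-1)^{x_r}$, where $x_r$ is the $r$th binary digit of $x$. Put
\[
J_i=(1-2^{H-1})\sum_{r\ge0}2^{r(H-1)}\epsilon_r(x+i)\in[-1,1].
\]
The map $x\mapsto x+1$ is an ergodic rotation of a compact group, so it has zero entropy.

The sum $X_r=\sum_{i=1}^n\epsilon_r(x+i)$ satisfies $|X_r|\le\min\{n,2^r\}$. Hence $|\Sigma_n|\le Cn^H$. The $X_r$ are orthogonal, because $x\mapsto x+2^r$ changes the sign of $X_r$ and fixes $X_{r'}$ for $r'<r$. If $2n\le2^r<4n$, then $|X_r|=n$ with probability at least $1/2$. Thus $\|\Sigma_n\|_2\ge cn^H$, and Proposition~\ref{prop:model} and Theorem~\ref{thm:lower} apply.
\end{proof}

\subsection{Benchmark for the forward recurrence time: rare square waves}

For a deterministic sequence $j\in[-1,1]^{\mathbb Z}$, take independent $\xi_i$ with laws $F_{j_i}$ and put
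\[
e_t(j)=\Pp\{W_t\le\log2\}-\tfrac12 .
\]
In every modulated model the equilibrium law of $W$ is standard exponential. Hence $d_0(t)\ge|\E e_t(J)|$. Let $w^q$ be the $2q$-periodic sequence equal to $1$ on $\{1,\dots,q\}$ and to $-1$ on $\{q+1,\dots,2q\}$.

\begin{lemma}[Deterministic modulation]\label{lem:waves}
The following hold.
\begin{enumerate}
\item If $t$ is a positive integer and $j,j'$ agree on $\{1,\dots,4t\}$, then $|e_t(j)-e_t(j')|\le e^{-ct}$, with an absolute constant $c>0$.
\item If $j$ is periodic with zero sum over a period, then $e_t(j)\to0$ exponentially fast.
\item There is $\eta>0$ such that, for all large $q$ and $t=2q\lfloor\eta q\rfloor$,
\[
\frac1{2q}\sum_{v=0}^{2q-1}e_t(\sigma^vw^q)\ge\frac1{100}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use the same $\xi_1,\dots,\xi_{4t}$ for both sequences. The two values of $W_t$ agree unless $N_t\ge4t$, and $N_t$ is stochastically dominated by a Poisson variable with mean $3t$.

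For (2), let $p$ be the period. The process $(N_t\bmod p,B_t)$ is Markov, with jump rates in $[1/3,3]$. From any state, the probability density of having exactly $m$ jumps in $[0,1]$ at prescribed times is at least $3^{-m}e^{-3}$. Choose $m\in\{1,\dots,p\}$ so as to reach the residue $0$. The law at time $1$ then dominates a fixed positive multiple of Lebesgue measure on $\{0\}\times(0,1/2)$. This is Doeblin's condition, so the convergence is exponential. In equilibrium $W$ has density $p^{-1}\sum_{i=1}^p\overline F_{j_i}(x)=e^{-x}$.

For (3), put $r=\lfloor q/1000\rfloor$. For all but at most $4r$ of the $2q$ phases $v$, the sequence $j=\sigma^vw^q$ has a constant value $s\in\{-1,1\}$ on $\{-r+1,\dots,r\}$. The two values occur equally often. Fix such a phase.

Since $t$ is a multiple of $2q$, we have $\E S_t=t$, and $j_i=s$ for $t-r<i\le t+r$. Thus $\E S_{t-r}\le t-3r/4$ and $\E S_{t+r}\ge t+3r/4$. By Chebyshev's inequality, the event
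\[
\{S_{t-r}\le t-r/2,\ S_{t+r}>t\}
\]
fails with probability at most $Ct/r^2\le C'\eta$, with $C'$ absolute. On this event $W_t$ is the forward recurrence time, at time $t-S_{t-r}\ge r/2$, of an ordinary renewal process with law $F_s$ that is independent of $S_{t-r}$. The classical renewal theorem gives, uniformly in these phases as $q\to\infty$,
\[
\bigl|e_t(j)+\tfrac12-h_s\bigr|\le2C'\eta+o(1),\qquad
h_s=\frac{\int_0^{\log2}\overline F_s(x)\,dx}{1+s/4}=\frac{1/2+s/16}{1+s/4}.
\]
Here $h_1=9/20$ and $h_{-1}=7/12$, so $(h_1+h_{-1})/2=1/2+1/60$. The remaining phases form a proportion at most $1/500$, and $|e_t|\le1/2$ for them. A sufficiently small $\eta$ proves (3).
\end{proof}

We now place square waves of increasing period on increasingly rare stretches, in the manner of a Toeplitz construction \cite{JK}.

\begin{theorem}[Optimality of the squared rate]\label{thm:marginal}
For each $H\in[1/2,1)$ there is an ergodic modulated model which satisfies \eqref{Vp} with $\rho(r)=Cr^{H-1}$ and has
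\[
\limsup_{t\to\infty}\ t^{1-H}\Bigl(\Pp\{W_t\le\log2\}-\frac12\Bigr)>0 .
\]
In particular, $0<\limsup_{t\to\infty}t^{1-H}d_0(t)<\infty$.
\end{theorem}

\begin{proof}
\emph{Construction.} Start from $j^{(0)}\equiv0$ and $p_0=R_0=1$. Suppose that $j^{(m-1)}$ has period $p_{m-1}$ and zero sum over a period. For a large multiple $q_m$ of $p_{m-1}$, set
\[
R_m=\lceil q_m^{2(1-H)}\rceil,\qquad \ell_m=2q_m^3,\qquad p_m=R_m\ell_m,\qquad t_m=2q_m\lfloor\eta q_m\rfloor .
\]
By Lemma~\ref{lem:waves}(2) we can choose $q_m$ so large that
\begin{equation}\label{eq:choice}
R_m\ge2^mR_{m-1},\qquad \max_v|e_{t_m}(\sigma^vj^{(m-1)})|\le\frac1{mR_m}.
\end{equation}
Call the translates of $\{1,\dots,\ell_m\}$ by multiples of $p_m$ the \emph{stretches of level $m$}. Let $j^{(m)}$ equal $w^{q_m}$ on these stretches and $j^{(m-1)}$ elsewhere. It has period $p_m$ and zero sum over a period.

Let $(v_m)$ be Haar distributed on the inverse limit of the groups $\mathbb Z/p_m\mathbb Z$, with $0\le v_m<p_m$. Put $J^{(m)}=\sigma^{v_m}j^{(m)}$, and shift the stretches accordingly. A fixed index lies in a stretch of level $m$ with probability $1/R_m$. By the Borel--Cantelli lemma, $J=\lim_mJ^{(m)}$ exists coordinatewise almost surely. It has mean zero. It is stationary and ergodic, being a factor of the rotation by $1$ on the inverse limit.

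\emph{Variance.} The difference $J^{(m)}-J^{(m-1)}$ is bounded by $2$ and vanishes outside the stretches of level $m$. Each stretch splits into blocks of length $2q_m$ on which the difference has zero sum. So its sum over $\{1,\dots,n\}$ is at most $8\min\{n,q_m\}$ in absolute value. This sum vanishes unless $1$ or $n$ lies in a stretch of level $m$, an event of probability at most $2/R_m$. Since $q_{m+1}\ge2q_m$,
\[
\|\Sigma_n\|_2\le C\sum_{m\ge1}\min\{n,q_m\}\,q_m^{H-1}\le Cn^H .
\]
Proposition~\ref{prop:model} gives \eqref{Vp}.

\emph{The law at time $t_m$.} For large $m$, the window $\{1,\dots,4t_m\}$ meets a stretch of level above $m$ with probability at most $\sum_{m'>m}2/R_{m'}=o(1/R_m)$. It contains an endpoint of a stretch of level $m$ with probability at most $8t_m/p_m=o(1/R_m)$. Outside these events, $J$ agrees on the window with
\[
J'=\begin{cases}\sigma^{v_m}w^{q_m},& v_m<\ell_m,\\ J^{(m-1)},& v_m\ge\ell_m.\end{cases}
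\]
The first case has probability $1/R_m$, and conditionally on it $v_m$ is uniform modulo $2q_m$. Parts (1) and (3) of Lemma~\ref{lem:waves}, together with \eqref{eq:choice}, give
\[
\E e_{t_m}(J)=\E e_{t_m}(J')+o(1/R_m)\ge\frac{1/100-o(1)}{R_m}.
\]
Since $R_m\le Ct_m^{1-H}$, the lower bound follows. The upper bound on $d_0$ is Theorem~\ref{thm:upper}(2).
\end{proof}

\begin{remark}[Scope of the lower bounds]
The lower bounds for $d$ hold at all times $t\ge1$. The lower bound for $d_0$ is proved only along a sequence of times. Its example satisfies \eqref{Vp} but is not constructed to be pairwise independent. We do not determine whether the rate $t^{-1/2}$ for $d_0$ is optimal within the smaller class of pairwise independent sequences.
\end{remark}

\section{Conclusion}

For stationary quasi-renewal sequences satisfying (A1)--(A3), a variance bound for partial sums is enough to give a rate of convergence to equilibrium. When the variance is $O(n^{2H})$, $1/2\le H<1$, the optimal exponent for the tail of the coalescence time is $(1-H)/2$. Under the uniform condition \eqref{Vp}, the optimal exponent for the recurrence times is $1-H$.

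Hazard bounds, exponential moments and Condition (RD) do not improve either exponent. For the coalescence time, $k$-wise independence does not improve the exponent $1/4$ for any $k$. The $t^{-1}$ estimate of \cite{KZ} can therefore be made unconditional only under stronger hypotheses on the dependence.

\appendix

\section{Table of rates}\label{app:table}

The upper bounds below assume (A1)--(A3), with $1/2\le H<1$. All the examples also satisfy Assumptions 1--5 and Condition (RD) of \cite{KZ}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{Dependence condition}&\textbf{Distance}&\textbf{Upper bound}&\textbf{Matching example}\\
\hline
$k$-wise independence, $k\ge2$&$d(t)$&$Ct^{-1/4}$&Corollary~\ref{cor:kwise}, all $t\ge1$\\
\hline
$\Var S_n=O(n^{2H})$&$d(t)$&$Ct^{-(1-H)/2}$&Corollary~\ref{cor:allH}, all $t\ge1$\\
\hline
\eqref{Vp} with $\rho(r)=Cr^{H-1}$&$d_0(t)$&$Ct^{-(1-H)}$&Theorem~\ref{thm:marginal}, a sequence of $t$\\
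\hline
\end{tabular}
\end{center}

\end{document}
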